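# Asymptotically exact bounds for ideal hit-and-run optimization with many optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hit-and-run method minimizes $f:\mathbb R^n\to\mathbb R$ by repeatedly drawing a uniformly random line through its current point and moving to some point of that line. Jägersküpper (2007) showed that, if the optimum is unique, even perfect line search needs $n/2$ steps in expectation to halve the distance to it.

Here the optima form an arbitrary compact set $S$, at distances between $2\rho$ and $R$ from the start, and the task is to come within $\rho$ of $S$. Let $e^{-H}$ be the probability that one isotropic Gaussian sample around the start achieves this, with the best variance. Assume that $H/(\ln(nR/\rho)\ln n)\to\infty$. We prove that every hit-and-run method needs $(2-o(1))H$ line searches, in expectation and with high probability. A hypothetical line search that knows $S$ needs only $(2+o(1))H$ in expectation, so the bound is best possible for each such $S$ individually.

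In particular, if $S$ has Minkowski dimension $d$ and $(n-d)/\ln n\to\infty$, the optimal long-run cost of a halving is $(2\ln 2+o(1))(n-d)$ steps. Corresponding bounds hold for bounded sublevel sets of Lipschitz functions. If a method can only accept or reject a Gaussian step, the constant $2$ becomes $4.939\ldots$, the reciprocal of Rechenberg's progress constant for the sphere function.

## 1 Introduction

Lower bounds for the minimization of a function $f:\mathbb R^n\to\mathbb R$ come in two kinds. The first kind rests on a lack of information: $f$ is a black box, and some function in a given class hides its optimum for a long time. This theory goes back to Nemirovsky and Yudin (1983). It was recently shown that convex Lipschitz functions can require nearly $n^2$ function values at accuracy of order $n^{-1/2}$ (Kerger, 2026; Zhang, Zhang, Qi, and Lin, 2026). The second kind rests on the way a heuristic moves. Such a bound applies to individual functions, and it remains true when the heuristic is told everything about $f$.

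Jägersküpper (2007) proved bounds of the second kind for methods that move along uniformly random lines. If $f$ has a unique optimum $x^*$, such a method needs at least $n/2$ steps in expectation to halve its distance from $x^*$. It succeeds within $0.4n$ steps only with probability $\exp(-\Omega(n^{1/3}))$. The order $n$ is attained by *perfect line search*, the hypothetical rule that always takes the point of the line closest to $x^*$.

That analysis follows a single number, the distance from $x^*$. For other goals no such number suggests itself. If $f$ has many global optima, each new line may favor a different one, and the method can postpone its choice among them. If success is measured by the function value, the target is a sublevel set, which may be thin, curved, or disconnected. It is then unclear even what a perfect line search should do.

We determine the cost of the best line search for general targets. Let $e^{-H}$ be the best probability with which one isotropic Gaussian sample around the start lands in the target. Let $L=\ln(nR/\varepsilon)$, where $R$ bounds the distance of the target's points from the start and $\varepsilon$ is a tolerance. Up to enlarging the target by $\varepsilon$, the optimal expected number of steps is
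$$2H\ \pm\ O\big(H^{2/3}(L\ln n)^{1/3}+L\big).$$
The main result is the lower bound, Theorem 3. It holds for every line search, and hence for every black-box hit-and-run method. The upper bound, Theorem 5, uses full knowledge of the target, as perfect line search does. It is not a black-box algorithm. Its role is to show that no argument based on the randomness of the lines alone can give a better lower bound.

The error term is negligible when $H\gg L\ln n$. For comparison, $b$ halvings of the distance to a point have $H=\Theta(bn)$ and $L=O(b+\ln n)$. Some condition is necessary, and we show that this one can be weakened by at most the factor $\ln n$. When it holds, the shape of the target matters only through $H$. For instance, if $n-d\gg\ln n$, a fractal set of optima of dimension $d$ can be approached just as fast as a flat one, and no faster, to leading order.

## 2 The Framework for the Methods and Their Targets

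Hit-and-run was studied as a sampling method by Smith (1984) and turned into an optimizer by Zabinsky, Smith, McDonald, Romeijn, and Kaufman (1993). Their model was *pure adaptive search*, an idealized method that samples uniformly from all points better than the current one. It reaches a sublevel set of relative volume $p$ in at most $1+\ln(1/p)$ expected iterations (Zabinsky and Smith, 1992). Our result can be read as a law of the same form for hit-and-run, with two lines in place of one iteration. Upper bounds for implementable line searches on smooth convex functions are due to Stich, Müller, and Gärtner (2013).

For a single optimum the best possible progress is well understood. Perfect line search is a randomized Kaczmarz iteration, whose almost sure rate was studied by Chen and Powell (2012). Akimoto, Auger, and Glasmachers (2018) bound its expected logarithmic progress by $1/n$. For the (1+1) evolution strategy on the sphere function, Rechenberg (1973) found the optimal normalized progress $0.202\ldots$. Rigorous lower bounds for this strategy were given by Jägersküpper (2008) and by Jebalia, Auger, and Liardet (2008). All these results measure the distance to one point. The counting argument of Teytaud and Gelly (2006) is of a different nature, but it charges each step the logarithm of its number of outcomes, and a line search has a continuum of them.

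The closest work in technique concerns online vector balancing, where each Gaussian vector receives a sign $\pm1$. Fiedler, Jackson, Lacker, and Niles-Weed (2026) identify the limit of the optimal maximum norm of the sum as a control problem for Brownian motion. They observe that choosing a sign amounts to choosing a drift of bounded length. They also relax this constraint to a bound on relative entropy, and they use the drift of Föllmer (1985) in their upper bound. Jo and Lee (2026) approximate the signed vectors by Gaussians after conditioning on the signs. These ideas all have counterparts below. The new difficulties are that the coefficients are arbitrary real numbers on many scales, that the target is arbitrary, and that it must be hit with a tolerance far below the length of the early steps. We also borrow the idea of letting later noise absorb an earlier shift from Feldman, Mironov, Talwar, and Thakurta (2018).

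We now fix the framework. Throughout, $n\ge4$ and the start is $x_0=0$. For $t=1,2,\dots$ a *hit-and-run method* does the following.

1. Draw a standard Gaussian vector $G_t\in\mathbb R^n$, independently of the past.
2. Choose $c_t\in\mathbb R$ as a measurable function of $G_1,\dots,G_t$ and an independent random seed.
3. Set $x_t:=x_{t-1}+c_tG_t$.

The line $x_{t-1}+\mathbb RG_t$ has a uniform direction. The length and the sign of $G_t$ are merely extra randomness. The rule in step 2 may depend on $f$ in any way, so all line searches with unlimited memory are covered.

A method is an *accept/reject method* if $c_t\in\{0,\sigma_t\}$, where $\sigma_t\ge0$ is chosen before $G_t$ is drawn. Examples are the (1+1) evolution strategy and simulated annealing with isotropic Gaussian proposals. We treat both classes at once by putting
$$\beta:=1\ \text{ for general methods},\qquad \beta:=\max_a\frac{\varphi(a)^2}{1-\Phi(a)}=0.4049\ldots\ \text{ for accept/reject methods}.$$
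Here $\varphi$ and $\Phi$ are the standard normal density and distribution function. The maximum is attained at $a_0\approx0.612$.

If $G$ is a standard Gaussian vector and $c$ is a real random variable on the same space, then
$$|\mathsf E[cG]|^2\le\beta\,\mathsf E[c^2], \tag{1}$$
where in the accept/reject case $c\in\{0,\sigma\}$ for a constant $\sigma$. To see this, project onto a unit vector $e$. The general case is then the Cauchy–Schwarz inequality. The other case holds because, among events of probability $1-\Phi(a)$, the integral of $\langle G,e\rangle$ is largest on $\{\langle G,e\rangle>a\}$, where it equals $\varphi(a)$.

For a closed set $A$, let $T(A):=\min\{t\mid x_t\in A\}$. Let $T^*(A)$ be the infimum of $\mathsf E[T(A)]$ over the class of methods considered. We write $A^\varepsilon$ for the set of points within distance $\varepsilon$ of $A$, $B_r$ for the closed ball of radius $r$ about the origin, and $\gamma_s$ for the law $N(0,sI_n)$. The quantity that governs $T^*$ is
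$$H(A):=-\ln\,\sup_{s>0}\gamma_s(A).$$
It is essentially a logarithmic volume ratio. If $r\le|x|\le R$ for all $x\in A$, then
$$\ln\frac{\operatorname{vol}B_r}{\operatorname{vol}A}\ \le\ H(A)\ \le\ \ln\frac{\operatorname{vol}B_R}{\operatorname{vol}A}+\ln(3\sqrt n). \tag{2}$$
Indeed, the density of $\gamma_s$ at $x$ increases in $s$ up to $s=|x|^2/n$ and then decreases. By Stirling's formula, its maximum lies between $1/(3\sqrt n\operatorname{vol}B_{|x|})$ and $1/\operatorname{vol}B_{|x|}$. For the right inequality take $s=R^2/n$.

## 3 General Lower Bound for Arbitrary Targets

Inequality (1) suggests the answer. A run of $m$ steps with $\sum c_t^2=h$ should resemble a sample from $\gamma_h$ shifted by at most $\sqrt{\beta mh}$. Such a shift has relative entropy at most $\beta m/2$, so about $2H/\beta$ steps should be needed. We first make the resemblance precise for one run. The resulting error is far larger than $\varepsilon$, and the main part of the proof shows how later runs absorb it.

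Write $\|X\|:=(\mathsf E|X|^2)^{1/2}$. Let $\mathrm{KL}(\mu\,\|\,\nu)$ denote relative entropy, and let $W(\mu,\nu)$ be the minimum of $\|X-Y\|$ over all couplings of $\mu$ and $\nu$. Optimal couplings can be chosen measurably in a parameter (Villani, 2009, Corollary 5.22). The letter $C$ and the notation $O(\cdot)$ refer to absolute constants, and $C$ may change from line to line.

Besides the chain rule and the data-processing inequality for relative entropy, we use the inequality of Talagrand (1996):
$$W(\mu,\gamma_s)^2\le2s\,\mathrm{KL}(\mu\,\|\,\gamma_s)\quad\text{for every probability measure }\mu\text{ on }\mathbb R^n. \tag{3}$$
If $X$ has law $\mu$ and $\mathrm{KL}(\mu\,\|\,\gamma_s)=D$, then (3) gives $|\mathsf EX|\le\sqrt{2sD}$. Hence, for a fixed vector $a$,
$$\mathrm{KL}\big(\operatorname{law}(X+a)\,\|\,\gamma_s\big)=D+\frac{\langle a,\mathsf EX\rangle}{s}+\frac{|a|^2}{2s}\le\Big(\sqrt D+\frac{|a|}{\sqrt{2s}}\Big)^2. \tag{4}$$

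We will condition on a rare event, so the first lemma allows the directions to be biased.

**Lemma 1.** *Let $G_1,\dots,G_m$ be random vectors whose joint law has relative entropy $\kappa<\infty$ with respect to $\gamma_1^{\otimes m}$. Let $c_t$ be a function of $G_1,\dots,G_t$. In the accept/reject case let $c_t\in\{0,\sigma_t\}$, with $\sigma_t$ a function of $G_1,\dots,G_{t-1}$. Suppose that, for constants $h>0$ and $s\ge0$, almost surely*
$$\textstyle\sum_t c_t^2\le h\qquad\text{and}\qquad\big|\sum_t c_t^2-s\big|\le h/n.$$
*Then*
$$W\Big(\operatorname{law}\big(\textstyle\sum_tc_tG_t\big),\gamma_s\Big)\le\sqrt h\,\Big(\sqrt{\beta m}+\sqrt{2\kappa}+C\sqrt{\ln(mn)}\Big).$$

*Proof.* Let $\hat c_t$ be $c_t$ rounded towards zero to a multiple of $\sqrt h/(mn)$. It takes at most $N:=2mn+1$ values. Moreover $0\le\sum c_t^2-\sum\hat c_t^2\le2h/n$, so $|\sum\hat c_t^2-s|\le3h/n$.

We generate $G_t$ together with two standard Gaussian vectors $G_t'$ and $G_t''$, one index at a time. Let $\mathcal F_t$ be generated by all three sequences up to index $t$. Given $\mathcal F_{t-1}$, draw $(G_t,G_t')$ from an optimal coupling of $\operatorname{law}(G_t\mid G_1,\dots,G_{t-1})$ and $\gamma_1$. By (3) and the chain rule,
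$$\textstyle\sum_t\|G_t-G_t'\|^2\le2\kappa. \tag{5}$$
Put $\pi_t(c):=\mathsf P\{\hat c_t=c\mid\mathcal F_{t-1}\}$. Given $\mathcal F_{t-1}$ and $\hat c_t$, the law of $G_t'$ has density at most $1/\pi_t(\hat c_t)$ with respect to $\gamma_1$. By (3) we can therefore draw $G_t''$ so that its law given $\mathcal F_{t-1}$ and $\hat c_t$ is $\gamma_1$, and
$$\mathsf E\big[\,|G_t'-G_t''|^2\bigm|\mathcal F_{t-1},\hat c_t\big]\le2\ln\big(1/\pi_t(\hat c_t)\big). \tag{6}$$

Next we adjust the total variance. For $t\le m$ let $d_t$ have the sign of $\hat c_t$ and satisfy $d_t^2=\min\{\hat c_t^2,\ s-\sum_{i<t}d_i^2\}$. Let $d_{m+1}:=(s-\sum_{t\le m}d_t^2)^{1/2}$, and let $G''_{m+1}$ be a fresh standard Gaussian vector. For every $u\in\mathbb R^n$, the process
$$\exp\textstyle\sum_{i\le t}\big(\mathrm i\,d_i\langle u,G_i''\rangle+d_i^2|u|^2/2\big)$$
is a bounded martingale. Since $\sum_{t\le m+1}d_t^2=s$, the vector $Z:=\sum_{t\le m+1}d_tG_t''$ has the characteristic function of $\gamma_s$, and hence this law.

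With $w_t:=\hat c_t(G_t'-G_t'')$ and all sums over $t\le m$,
$$\sum c_tG_t-Z=\sum c_t(G_t-G_t')+\sum(c_t-\hat c_t)G_t'+\Big(\sum\hat c_tG_t''-Z\Big)+\sum w_t .$$
The first term has norm at most $\sqrt{2h\kappa}$, by Cauchy–Schwarz and (5). The second has norm at most $\sqrt h$, by the triangle inequality. The third is a sum of martingale differences, so its squared norm is
$$n\,\mathsf E\Big[\sum(\hat c_t-d_t)^2+d_{m+1}^2\Big]\le n\,\mathsf E\Big|\sum\hat c_t^2-s\Big|\le3h .$$

For the fourth term put $\bar w_t:=\mathsf E[w_t\mid\mathcal F_{t-1}]=\mathsf E[\hat c_tG_t'\mid\mathcal F_{t-1}]$. Rounding preserves the accept/reject form, so (1) applies and gives
$$\Big\|\sum\bar w_t\Big\|^2\le m\sum\|\bar w_t\|^2\le m\beta\sum\mathsf E\hat c_t^2\le\beta mh .$$
The vectors $w_t-\bar w_t$ are martingale differences. We use (6), the inequality $\ln(1/\pi)\le\ln(Nm)+1/(Nm\pi)$, and $\mathsf E[1/\pi_t(\hat c_t)]\le N$. This yields
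$$\Big\|\sum(w_t-\bar w_t)\Big\|^2\le\sum\|w_t\|^2\le2\sum\mathsf E\Big[\hat c_t^2\ln\frac1{\pi_t(\hat c_t)}\Big]\le2h\big(\ln(Nm)+1\big).$$
Adding the bounds proves the lemma. ∎

We also need to limit the range of the step lengths. This is where the one-step geometry of Jägersküpper (2007) enters: a method that goes very far away cannot return in time.

**Lemma 2.** *Let $R>0$ and $L\ge1$, and let $\tau\le10nL$ be a positive integer. For every method,*
$$\mathsf P\Big\{x_\tau\in B_R\ \text{ and }\ \textstyle\sum_{t\le\tau}c_t^2>4\tau R^2e^{90L}\Big\}\le e^{-2nL}.$$

*Proof.* Let $\alpha$ be the angle between a random line and a fixed vector. Then $\sin^2\alpha$ has density proportional to $z^{(n-3)/2}(1-z)^{-1/2}$ on $(0,1)$. As the second factor is increasing,
$$\mathsf P\{\sin\alpha\le r\}\le r^{n-1}\qquad(0\le r\le1). \tag{7}$$
For $p:=(n-1)/2$ this gives $\mathsf E[(\sin\alpha)^{-p}]\le2$. If $x_{t-1}\ne0$, then $|x_t|\ge|x_{t-1}|\sin\alpha$, where $\alpha$ is the angle between the new line and $x_{t-1}$. So $2^{-t}|x_t|^{-p}$ is a supermartingale from the first time at which $|x_t|>Re^{40L}$. By Markov's inequality, the probability that this time is at most $\tau$ and $x_\tau\in B_R$ is at most $2^\tau e^{-40Lp}\le e^{-3nL}$.

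The probability that $|G_t|\le e^{-5L}$ for some $t\le\tau$ is at most $\tau e^{-5nL}\le e^{-3nL}$. If $x_\tau\in B_R$ and neither event occurs, then $|c_t|\le2Re^{45L}$ for all $t\le\tau$. ∎

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $A\subseteq B_R$ be closed and nonempty, $0<\varepsilon\le R$, and $L:=\ln(nR/\varepsilon)$. Let $0\le H\le H(A^\varepsilon)$. If $0<\theta<1$ and $H\ge C_0\theta^{-3}L\ln n$, then every method satisfies*
$$\mathsf P\Big\{T(A)\le(1-\theta)\frac{2H}\beta\Big\}\le\exp(-\theta^2H/C_0).$$
*Without any lower bound on $H$,*
$$T^*(A)\ge\frac{2H}\beta-O\big(H^{2/3}(L\ln n)^{1/3}\big).$$

*Proof.* The set $A^\varepsilon$ lies in $B_{2R}$ and contains a ball of radius $\varepsilon$. So (2) gives $H\le2nL$, and the hypothesis implies
$$n\ge C_0/(2\theta)\qquad\text{and}\qquad H\ge C_0/\theta^3. \tag{8}$$
We assume $C_0\ge40$. None of the other constants below depends on $C_0$.

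Put $\tau:=\lfloor(1-\theta)2H/\beta\rfloor\le10nL$. We may assume $\tau\ge1$, because $H>0$ implies $0\notin A$. We may also fix the random seed and let the method stand still once it is in $A$. Let $q$ be the probability of the event
$$x_\tau\in A\quad\text{and}\quad\textstyle\sum_{t\le\tau}c_t^2\le4\tau R^2e^{90L}. \tag{9}$$
By Lemma 2, $\mathsf P\{T(A)\le\tau\}\le q+e^{-H}$. It remains to bound $q$, and we assume $q>0$.

*Step 1: sorting the steps by the variance still to come.* Put $\eta:=\theta/2$. Then $1/\eta\le n$ by (8). For $k\ge-1$ let
$$v_k:=\frac{\varepsilon^2}{2n}(1+\eta)^k,\qquad I_k:=[v_k,v_{k+1}),\qquad h_k:=|I_k|=\eta v_k,$$
and for $0\le t\le\tau$ let
$$V_t:=v_0+\sum_{t<i\le\tau}c_i^2 .$$
On the event (9) we have $V_0/v_0\le1+80Le^{92L}<e^{100L}$. So every $V_t$ lies in one of $I_0,\dots,I_{K-1}$, where $K:=\lceil400L/\theta\rceil$. Note that $\tau\le10nK$.

Say that step $t$ has *level* $k$ if $V_t\in I_k$. Call it *long* if $V_{t-1}\notin I_k$. The steps of level $k$ are consecutive, and only the first of them can be long. Those that are not long form the *block* of level $k$. Their squared coefficients sum to less than $h_k$.

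The *profile* of an outcome in (9) consists of:

- the index of the interval containing $V_t$, for each $t=0,\dots,\tau$;
- the integer $\lfloor(n/h_k)\sum c_t^2\rfloor$, with the sum over the block of level $k$, for each $k$;
- the integer $\lfloor c_t\sqrt{n/h_k}\rfloor$, for each long step $t$, where $k$ is its level.

The first item is a monotone sequence, so it has at most $\binom{\tau+K+1}{K}\le(e(10n+2))^K$ possible values. The second has at most $n^K$. For a long step with $V_{t-1}\in I_{k'}$ and $V_t\in I_k$ we have $k'>k$ and $c_t^2<v_{k'+1}$. Therefore
$$|c_t|\sqrt{n/h_k}\le\sqrt{n/\eta}\,(1+\eta)^{(k'-k+1)/2}\le n\,2^{k'-k}.$$
There are at most $K$ long steps, and their differences $k'-k$ sum to at most $K$. Given the first item, the third thus has at most $(8n)^K$ values.

So there are $n^{O(K)}$ profiles. Let $\mathcal E$ be the event that (9) occurs with its most likely profile. Then
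$$\kappa:=\ln\frac1{\mathsf P(\mathcal E)}\le\ln\frac1q+CK\ln n. \tag{10}$$
From now on all laws, expectations, and norms are conditional on $\mathcal E$. The law of $(G_1,\dots,G_\tau)$ then has relative entropy $\kappa$ with respect to $\gamma_1^{\otimes\tau}$. By the chain rule, $\kappa=\sum_t\kappa_t$ with
$$\kappa_t:=\mathsf E\,\mathrm{KL}\big(\operatorname{law}(G_t\mid G_1,\dots,G_{t-1})\,\|\,\gamma_1\big).$$

*Step 2: Gaussian substitutes.* The long steps and the nonempty blocks cut $\{1,\dots,\tau\}$ into consecutive *pieces*, numbered $j=1,\dots,J$ in order of time. This partition is the same for all outcomes in $\mathcal E$. Fix one reference outcome in $\mathcal E$ and denote its values by $c_t^*$ and $V_t^*$. To the $j$th piece $\{t_1,\dots,t_2\}$ assign
$$U_j:=[V^*_{t_2},V^*_{t_1-1}),\qquad s_j:=|U_j|=\sum_{t=t_1}^{t_2}(c_t^*)^2,\qquad\xi_j:=\sum_{t=t_1}^{t_2}c_tG_t .$$
Also put $U_{J+1}:=[0,v_0)$ and $s_{J+1}:=v_0$. The intervals $U_j$ are deterministic and tile $[0,V_0^*)$ from right to left.

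We construct a substitute $\zeta_j$ for each $\xi_j$. It will be a function of fresh randomness and of the $G_t$ up to the end of piece $j$. Let $\mathcal G_j$ be generated by these $G_t$ and by $\zeta_1,\dots,\zeta_j$. Conditioning on $\mathcal G_j$ then gives the later $G_t$ the same law as conditioning on the earlier $G_t$ alone.

If piece $j$ is a long step $t$ of level $k$, put $\zeta_j:=c_t^*G_t$. Here $c_t^*\ne0$, so the law of $\zeta_j$ given $\mathcal G_{j-1}$ has expected relative entropy $\kappa_t$ with respect to $\gamma_{s_j}$. The profile gives $|c_t-c_t^*|\le\sqrt{h_k/n}$, and (3) gives $\|G_t\|\le\sqrt n+\sqrt{2\kappa_t}$. Hence
$$\|\xi_j-\zeta_j\|\le\sqrt{h_k}\,\big(1+\sqrt{2\kappa_t}\big).$$

If piece $j$ is a block of $m$ steps of level $k$, condition on $\mathcal G_{j-1}$. The profile ensures the hypotheses of Lemma 1 with $h=h_k$ and $s=s_j$. So we can draw $\zeta_j$ with conditional law exactly $\gamma_{s_j}$ such that, by Minkowski's inequality,
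$$\|\xi_j-\zeta_j\|\le\sqrt{h_k}\,\Big(\sqrt{\beta m}+\big(2\textstyle\sum_{t\text{ in piece }j}\kappa_t\big)^{1/2}+C\sqrt{\ln(mn)}\Big).$$

Finally, let $\zeta_{J+1}$ have law $\gamma_{v_0}$ and be independent of everything else.

Let $\Delta_k$ be the sum of $\xi_j-\zeta_j$ over the at most two pieces of level $k$. Let $m_k$ be the number of steps of level $k$, and let $\kappa^{(k)}$ be the sum of their $\kappa_t$. We have shown that
$$\|\Delta_k\|/\sqrt{h_k}\le\sqrt{\beta m_k}+2\sqrt{\kappa^{(k)}}+C\sqrt{\ln(n(m_k+1))}.$$
By concavity, $\sum_k\ln(n(m_k+1))\le K\ln(n(\tau/K+1))\le CK\ln n$. The triangle inequality in $\mathbb R^K$ now gives
$$\Big(\sum_{k=0}^{K-1}\frac{\|\Delta_k\|^2}{h_k}\Big)^{1/2}\le\sqrt{\beta\tau}+2\sqrt\kappa+C\sqrt{K\ln n}. \tag{11}$$

*Step 3: absorbing the errors.* We spread the error $\Delta_k$ evenly over the next interval $I_{k-1}$. For $j\le J+1$ put
$$a_j:=\sum_{k=0}^{K-1}\frac{|U_j\cap I_{k-1}|}{h_{k-1}}\,\Delta_k .$$
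If level $k$ contains no step, then $\Delta_k=0$. Otherwise all pieces up to the last one of level $k$ have $U_j\subseteq[v_k,\infty)$, so $\Delta_k$ enters only the shifts of later pieces. Thus $a_j$ is $\mathcal G_{j-1}$-measurable. For such a level we also have $I_{k-1}\subseteq[0,V_0^*)$. Hence $\sum_ja_j=\sum_k\Delta_k$, and
$$Y:=\sum_{j=1}^{J+1}(\zeta_j+a_j)=x_\tau+\zeta_{J+1}. \tag{12}$$

Indices with $s_j=0$ have $\zeta_j=a_j=0$, and we omit them from the following sums. By Cauchy–Schwarz, $|a_j|^2\le s_j\sum_k|U_j\cap I_{k-1}|\,|\Delta_k|^2/h_{k-1}^2$. Summing over $j$,
$$\sum_j\frac{|a_j|^2}{s_j}\le\sum_k\frac{|\Delta_k|^2}{h_{k-1}}=(1+\eta)\sum_k\frac{|\Delta_k|^2}{h_k}. \tag{13}$$

Let $D:=\mathrm{KL}(\operatorname{law}(Y)\,\|\,\gamma_{V_0^*})$. The measure $\gamma_{V_0^*}$ is the convolution of the $\gamma_{s_j}$. Data processing, the chain rule, and convexity of relative entropy therefore give
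$$D\le\sum_j\mathsf E\,\mathrm{KL}\big(\operatorname{law}(\zeta_j+a_j\mid\mathcal G_{j-1})\,\|\,\gamma_{s_j}\big).$$
Without the shifts $a_j$, only the long steps would contribute, and the sum would be at most $\kappa$. By (4) and Minkowski's inequality, followed by (13) and (11),
$$\sqrt D\le\sqrt\kappa+\Big(\sum_j\frac{\|a_j\|^2}{2s_j}\Big)^{1/2}\le\sqrt{(1+\eta)\beta\tau/2}+C\sqrt{\kappa+K\ln n}.$$
Since $(1+\eta)\beta\tau/2\le(1-\theta/2)H$, we obtain
$$\sqrt D\le(1-\theta/4)\sqrt H+C\sqrt{\kappa+K\ln n}. \tag{14}$$

*Step 4: comparison with the target.* On $\mathcal E$ we have $x_\tau\in A$. By Chebyshev's inequality, $|\zeta_{J+1}|\le\varepsilon$ with probability at least $1-2/n$. So by (12), $Y\in A^\varepsilon$ with probability at least $1-2/n$, whereas $\gamma_{V_0^*}(A^\varepsilon)\le e^{-H}$. Data processing for the indicator of $A^\varepsilon$ gives $D\ge(1-2/n)H-\ln2$. By (8), this implies $\sqrt D\ge(1-\theta/8)\sqrt H$.

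Combining this with (14) and (10), we find an absolute constant $C_1\ge1$ such that
$$\theta^2H\le C_1\Big(\ln\frac1q+\frac{L\ln n}\theta\Big).$$
Take $C_0\ge4C_1$. The hypothesis on $H$ then yields $q\le\exp(-\theta^2H/(2C_1))$. As $\theta^2H\ge C_0$, we conclude that $q+e^{-H}\le\exp(-\theta^2H/C_0)$. This is the first claim.

For the second claim let $H>0$ and put $\theta:=(C_0L\ln n/H)^{1/3}$. If $\theta\ge1$, the claimed bound is nonpositive for a suitable constant. Otherwise the probability in the first claim is at most $e^{-1/\theta}\le\theta$, and so $\mathsf E[T(A)]\ge(1-\theta)^2\,2H/\beta$. ∎

## 4 A Matching Line Search

We now show that the constant $2/\beta$ cannot be increased for any target with $H\gg L$. The line search will imitate a Gaussian random walk that is conditioned to end in $A$. This is a discrete form of Föllmer's construction. The basic move realizes a prescribed shift together with a prescribed amount of Gaussian noise, at the cost suggested by (1).

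**Lemma 4.** *Let $y\in\mathbb R^n$ and $h>0$. A method of the class considered can make a random number $N$ of steps with total displacement $y+Z+F$. Here $Z$ has law $\gamma_h$ and is known to the method afterwards, and*
$$\|F\|\le C\sqrt h,\qquad\sqrt{\mathsf EN}\le|y|/\sqrt{\beta h}+C.$$

*Proof.* If $|y|^2\le h$, make one step with coefficient $\sqrt h$ and put $F:=-y$.

Otherwise let $e:=y/|y|$ and $g_t:=\langle G_t,e\rangle$. Let $\psi(g):=g$ for general methods, and $\psi(g):=\mathbf 1\{g>a_0\}$ for accept/reject methods. For a standard normal $g$ put $\mu_1:=\mathsf E[g\psi(g)]$ and $\mu_2:=\mathsf E[\psi(g)^2]$. In both cases $\mu_1^2/\mu_2=\beta$. Put $\lambda:=\mu_1h/(\mu_2|y|)$.

Let $N$ be the first $t$ with $\lambda^2\sum_{i\le t}\psi(g_i)^2\ge h$. It has finite mean. Take $c_t:=\lambda\psi(g_t)$, but shrink $c_N$ so that $\sum_{t\le N}c_t^2=h$. In the accept/reject case this amounts to $\sigma_t^2=\min\{\lambda^2,\ h-\sum_{i<t}c_i^2\}$, which is admissible.

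By Wald's identity, $\|1+g_N^2\|^2\le\mathsf E\sum_{t\le N}(1+g_t^2)^2\le C\,\mathsf EN$. A second application gives
$$\mu_2\,\mathsf EN\le h/\lambda^2+\mathsf E[\psi(g_N)^2]\le\mu_2\frac{|y|^2}{\beta h}+C\sqrt{\mathsf EN}.$$
This implies the bound on $\mathsf EN$. Since $|y|^2>h$, it also implies $\lambda^2\,\mathsf EN\le Ch$.

Given all the $g_t$, the part of the displacement orthogonal to $e$ is a centered Gaussian vector with variance $h$ in every direction of $e^\perp$. Let $Z$ be this part plus $\sqrt h\,g'e$, where $g'$ is a standard normal number taken from the seed. Then $Z$ has law $\gamma_h$, and
$$F=\Big(\sum_{t\le N}c_tg_t-|y|-\sqrt h\,g'\Big)e.$$
The variables $X_t:=g_t\psi(g_t)-(\mu_1/\mu_2)\psi(g_t)^2$ are independent, identically distributed, and centered. Because $|y|=(\mu_1/\mu_2)\sum_{t\le N}c_t^2/\lambda$, the number $\sum_{t\le N}c_tg_t-|y|$ differs from $\lambda\sum_{t\le N}X_t$ only through the last step, and by at most $C\lambda(1+g_N^2)$. By Wald's second identity its norm is at most $C\lambda\sqrt{\mathsf EN}\le C\sqrt h$. ∎

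Now let $A\subseteq B_R$ be closed with $H(A)\le H<\infty$. Let $0<\varepsilon\le R$ and $L:=\ln(nR/\varepsilon)$. For $s\ge R^2/n$ the density of $\gamma_s$ decreases in $s$ everywhere on $B_R$. So there is an $s\le R^2/n$ with $\gamma_s(A)\ge e^{-H-1}$.

Put $\eta:=1$ if $H\le L$, and $\eta:=(L/H)^{1/3}$ otherwise. Let $K:=\lceil4L/\eta\rceil$, and split $s=h_1+\dots+h_K$ with $h_{k-1}=(1+\eta)h_k$. Since $(1+\eta)^K\ge16^L\ge e^{2L}+1$,
$$h_K=\frac{\eta s}{(1+\eta)^K-1}\le\frac{\eta\varepsilon^2}n. \tag{15}$$

Let $\nu$ be the law of independent vectors $Y_k\sim\gamma_{h_k}$, $k=1,\dots,K$, conditioned on $Y_1+\dots+Y_K\in A$. Let $\nu_k$ be the law under $\nu$ of $Y_k$ given $Y_1,\dots,Y_{k-1}$, and put $\kappa_k:=\mathsf E\,\mathrm{KL}(\nu_k\,\|\,\gamma_{h_k})$. By the chain rule, $\sum_k\kappa_k=-\ln\gamma_s(A)\le H+1$.

The method works in $K$ phases and generates the $Y_k$ as it goes. Let $\Delta_k$ be $Y_1+\dots+Y_k$ minus its position after phase $k$, with $\Delta_0:=0$. In phase $k$ it first applies Lemma 4 with $y=\Delta_{k-1}$ and $h=h_k$, which produces $Z_k$ and $F_k$. It then draws $Y_k$, given $Z_k$, according to an optimal coupling of $\gamma_{h_k}$ and $\nu_k$.

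Given all earlier phases, $Z_k$ has law $\gamma_{h_k}$. Hence $(Y_1,\dots,Y_K)$ has law $\nu$. Moreover $\Delta_k=Y_k-Z_k-F_k$, so (3) gives
$$\|\Delta_k\|\le\sqrt{h_k}\,\big(\sqrt{2\kappa_k}+C\big). \tag{16}$$
The expected number of steps in all phases is therefore at most
$$\sum_{k=1}^K\Big(\frac{\|\Delta_{k-1}\|}{\sqrt{\beta h_k}}+C\Big)^2\le\Big(\sqrt{\frac{2(1+\eta)(H+1)}\beta}+C\sqrt K\Big)^2=\frac{2H}\beta+O\big(\eta H+\sqrt{HK}+K\big).$$

After the last phase the method is at distance $|\Delta_K|$ from the point $Y_1+\dots+Y_K\in A$. As long as the remaining difference $\Delta$ has $|\Delta|>\varepsilon$, it applies Lemma 4 with $y=\Delta$ and $h=|\Delta|^2/(C_2n)$. For a large absolute constant $C_2$, such a round takes $O(n)$ expected steps and leaves an expected squared distance of at most $(\sqrt n+C)^2h\le|\Delta|^2/2$.

By Markov's inequality, round $j+1$ is needed with probability at most $2^{-j}\|\Delta_K\|^2/\varepsilon^2$. By (15) and (16), all these rounds together cost $O(\eta(H+1))$ expected steps. Inserting the values of $\eta$ and $K$, we arrive at the following result.

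**Theorem 5.** *Let $A\subseteq B_R$ be closed with $H(A)\le H<\infty$. Let $0<\varepsilon\le R$ and $L:=\ln(nR/\varepsilon)$. There is a method of the class considered, depending on $A$, with*
$$\mathsf E[T(A^\varepsilon)]\le\frac{2H}\beta+O\big(H^{2/3}L^{1/3}+L\big).$$

Theorems 3 and 5 differ by a small enlargement of the target. When the approximation error is measured in the search space, this difference can be removed.

**Theorem 6.** *Let $S$ be a nonempty compact set with $2\rho\le|x|\le R$ for all $x\in S$, where $\rho>0$. Put $H:=H(S^\rho)$ and $L:=\ln(nR/\rho)$. Then*
$$\Big|\,T^*(S^\rho)-\frac{2H}\beta\,\Big|=O\big(H^{2/3}(L\ln n)^{1/3}+L\big).$$
*If $H/(L\ln n)\to\infty$ along a sequence of instances, then $T^*(S^\rho)=(2/\beta+o(1))H$, and every method needs $(2/\beta-o(1))H$ steps with probability $1-o(1)$.*

*Proof.* Put $\varepsilon:=\rho/n$. We claim that
$$H(S^{\rho-\varepsilon})\le H(S^{\rho+\varepsilon})+7. \tag{17}$$
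Let $P(y)$ be a measurably chosen nearest point of $S$ to $y$. Adding the inequalities $|y-P(y)|^2\le|y-P(y')|^2$ and $|y'-P(y')|^2\le|y'-P(y)|^2$ shows that $\langle P(y)-P(y'),y-y'\rangle\ge0$.

Let $\omega:=(n-1)/(n+1)$ and $\Psi(y):=\omega y+(1-\omega)P(y)$. It follows that $|\Psi(y)-\Psi(y')|\ge\omega|y-y'|$. Taking preimages under $\Psi$ thus multiplies volumes by at most $\omega^{-n}<8$.

The map $\Psi$ sends $S^{\rho+\varepsilon}$ into $S^{\rho-\varepsilon}$ and moves its points by at most $2\varepsilon$. These points have $|y|\ge\rho/2$, so $|\Psi(y)|\le(1+4/n)|y|$. With $s':=(1+4/n)^2s$, the density of $\gamma_s$ at $y$ is therefore at most $e^4$ times the density of $\gamma_{s'}$ at $\Psi(y)$. Integration gives $\gamma_s(S^{\rho+\varepsilon})\le8e^4\,\gamma_{s'}(S^{\rho-\varepsilon})$, which proves (17).

So both $H(S^{\rho\pm\varepsilon})$ are within $7$ of $H$. Apply Theorem 3 to $A=S^\rho$ and Theorem 5 to $A=S^{\rho-\varepsilon}$. Both sets lie in $B_{2R}$, and $\ln(2nR/\varepsilon)\le3L$. For the last claim let $\theta$ tend to zero slowly enough in Theorem 3. ∎

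A compact set $S$ has *Minkowski dimension* $d$ if $\operatorname{vol}S^\rho=\rho^{\,n-d+o(1)}$ as $\rho\to0$. Suppose that $0\notin S$, and let $\rho=2^{-b}$ with $b\to\infty$. Then (2) gives $H(S^\rho)/b\to(n-d)\ln2$, while $L/b\to\ln2$. Theorem 6 thus yields the cost of a halving.

**Corollary 7.** *Let the optima of $f$ form a compact set $S$ of Minkowski dimension $d$ that does not contain the start. As $b\to\infty$, every limit point of $T^*(S^{2^{-b}})/b$ equals*
$$\frac{2\ln2}\beta\,(n-d)\ \pm\ O\big((n-d)^{2/3}(\ln n)^{1/3}+1\big).$$

We turn to the objective space. Let $A_y:=\{x\mid f(x)\le y\}$ and $H_y:=H(A_y)$. If $f$ is $\Lambda$-Lipschitz and $\varepsilon=\delta/\Lambda$, then $A_{y-\delta}^\varepsilon\subseteq A_y$ and $A_y^\varepsilon\subseteq A_{y+\delta}$. Theorems 3 and 5 now apply directly, however many local optima $f$ has.

**Corollary 8.** *Let $f$ be $\Lambda$-Lipschitz with $A_y\subseteq B_R$. Let $0<\delta\le\Lambda R$ and $y-\delta>\min f$, and put $L:=\ln(nR\Lambda/\delta)$. Then*
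$$\frac{2H_{y+\delta}}\beta-O\big(H_{y+\delta}^{2/3}(L\ln n)^{1/3}\big)\ \le\ T^*(A_y)\ \le\ \frac{2H_{y-\delta}}\beta+O\big(H_{y-\delta}^{2/3}L^{1/3}+L\big).$$

## 5 Discussion and Conclusion

Let us first return to the setting of Jägersküpper (2007), with $\beta=1$. Suppose that there are $M$ optima, at distances between $1$ and $\operatorname{poly}(n)$ from the start, and that the error is to be reduced to $\rho=2^{-b}$ with $b\ge1$. By (7),
$$H\big(S^{\rho(1+1/n)}\big)\ge b(n-1)\ln2-\ln M-1 .$$
For $M=e^{o(n)}$, Theorem 3 shows that $1.38\,bn$ steps suffice only with probability $\exp(-\Omega(bn))$. This much could also be obtained from the distribution of the angle $\alpha$ and a union bound. But the theorem continues to apply when $M=2^{\zeta bn}$ with a fixed $\zeta<1$. It then gives the lower bound $(1-\zeta-o(1))\,2\ln2\cdot bn$, however the optima are arranged.

The objective space shows effects that the distance to the optimum misses. Consider $f(x)=(x-x^*)^\top Q(x-x^*)$ with $|x^*|=1$ and $Q$ positive definite. Let $n\to\infty$ and $y/\lambda_{\min}(Q)\to0$, and assume that the condition number of $Q$ is at most $\exp(n/\ln n)$. By (2), $H_y=(\tfrac12+o(1))\ln\det(Q/y)$. Take $\varepsilon$ to be $1/n$ times the shortest semi-axis of $A_y$. Then $L\ln n=o(H_y)$, and Theorems 3 and 5 show that the best line search reaches $f\le y$ in $(1+o(1))\ln\det(Q/y)$ expected steps. Every eigenvalue contributes, even for a method that knows $Q$.

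For accept/reject methods the corresponding costs are larger by the factor $1/\beta\approx2.47$. The gain per step, $\beta/2=0.202\ldots$, is Rechenberg's constant, and the rule in Lemma 4 has his acceptance rate $1-\Phi(a_0)\approx0.27$. Both numbers were derived for the sphere function. Our results show that, under ideal control, they apply to all targets in the range covered here.

This range cannot be enlarged much. Some tolerance $\varepsilon$ is necessary, since a sphere around the start has $H=\infty$ and is reached in one step. Moreover, no fixed bound on $H/L$ would make $2H$ the asymptotic answer.

To see this, fix $2\le k<n$. Let $S$ be a large disc in an affine subspace of codimension $k$ that misses the start, centered at the foot of the perpendicular from the start. Minimizing the distance to the subspace is perfect line search in $\mathbb R^k$. It lowers the logarithm of this distance by independent amounts of mean
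$$\Gamma_k=\mathsf E[-\ln\sin\alpha]>\tfrac12\,\mathsf E[\cos^2\alpha]=\frac1{2k},$$
where $\alpha$ is now the random angle in $\mathbb R^k$. Step $t$ has length at most the current distance times $|G_t|/|G_t^\perp|$, where $G_t^\perp$ is the component normal to the subspace. The logarithm of this factor has finite mean, so the path has finite length almost surely. For a large enough disc it therefore stays above the disc with probability at least $1/2$. In that case it reaches $S^\rho$ after $(1+o(1))\ln(1/\rho)/\Gamma_k$ steps as $\rho\to0$. This is less than $2H=(2k+o(1))\ln(1/\rho)$ by a constant factor, although $H/L\to k$.

So a general result needs $H/L\to\infty$, and we have shown that $H/(L\ln n)\to\infty$ suffices. We do not know whether the factor $\ln n$ can be removed. In particular, it remains open whether a set of large but fixed codimension can be approached substantially faster than a flat one as $n$ grows. For codimension much larger than $\ln n$, Corollary 7 shows that it cannot.

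## References

Akimoto, Y., Auger, A., Glasmachers, T. (2018). Drift theory in continuous search spaces: expected hitting time of the (1+1)-ES with 1/5 success rule. *Proc. GECCO*. arXiv:1802.03209.

Chen, X., Powell, A. M. (2012). Almost sure convergence of the Kaczmarz algorithm with random measurements. *J. Fourier Anal. Appl.* 18.

Feldman, V., Mironov, I., Talwar, K., Thakurta, A. (2018). Privacy amplification by iteration. *Proc. FOCS*.

Fiedler, C., Jackson, J., Lacker, D., Niles-Weed, J. (2026). The mean-field limit of online stochastic vector balancing. arXiv:2605.14149.

Föllmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*. Springer.

Jägersküpper, J. (2007). Lower bounds for hit-and-run optimization. Technical Report CI-229/07, SFB 531, Universität Dortmund.

Jägersküpper, J. (2008). Lower bounds for randomized direct search with isotropic sampling. *Oper. Res. Lett.* 36.

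Jebalia, M., Auger, A., Liardet, P. (2008). Log-linear convergence and optimal bounds for the (1+1)-ES. In *Artificial Evolution (EA 2007)*. Springer.

Jo, S., Lee, T. (2026). Exact universality of online discrepancy. arXiv:2610.00103.

Kerger, P. (2026). Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335.

Nemirovsky, A. S., Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Rechenberg, I. (1973). *Evolutionsstrategie*. Frommann-Holzboog.

Smith, R. L. (1984). Efficient Monte Carlo procedures for generating points uniformly distributed over bounded regions. *Oper. Res.* 32.

Stich, S. U., Müller, C. L., Gärtner, B. (2013). Optimization of convex functions with Random Pursuit. *SIAM J. Optim.* 23.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.

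Teytaud, O., Gelly, S. (2006). General lower bounds for evolutionary algorithms. *Proc. PPSN IX*.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

Zabinsky, Z. B., Smith, R. L. (1992). Pure adaptive search in global optimization. *Math. Programming* 53.

Zabinsky, Z. B., Smith, R. L., McDonald, J. F., Romeijn, H. E., Kaufman, D. E. (1993). Improving hit-and-run for global optimization. *J. Global Optim.* 3.

Zhang, H., Zhang, C., Qi, Z., Lin, Z. (2026). Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558.
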